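\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Monotone random systems with noisy inputs:\\
well-posedness of feedback, and a small-gain theorem\\
under a signal-to-noise condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
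We prove two theorems on feedback through inputs that are corrupted by additive
white noise. Neither restricts the slope of the feedback, or even requires it to
be continuous. First, a causal feedback which is a difference of increasing
functionals of linear growth is well-posed for almost every noise path. In
particular, stochastic equations with additive Brownian noise and such
path-dependent drifts have unique strong solutions. Second, consider a
finite-dimensional monotone system with a tempered characteristic, under
negative feedback of amplitude $a$, with input noise of intensity $\sigma$.
The small-gain condition holds, and the closed loop has a globally attracting
random equilibrium, if the corresponding \emph{positive} feedback loop forgets
its initial state at an exponential rate greater than $2a^2/\sigma^2$. The
constant $2$ is optimal for the small-gain condition.
\end{abstract}

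\section{Introduction}

A \emph{monotone system with inputs and outputs} generally stops being monotone
when it is placed under negative feedback. The small-gain theorem of Angeli and
Sontag~\cite{AS} recovers global convergence from a property of the open loop:
its steady-state response, or \emph{characteristic}, should have no points of
period two other than a fixed point. Marcondes de Freitas and
Sontag~\cite{FS12} introduced \emph{random dynamical systems with inputs}
(RDSI's) in order to bring this theory into the framework of
Arnold~\cite{Arnold} and Chueshov~\cite{Chueshov}. They outlined a random
small-gain theorem, which they later proved in~\cite{FS15}.

Two hypotheses of that theorem are left to the user. The feedback
interconnection must be well-posed, and the characteristic, which now acts on
random variables, must satisfy the small-gain condition. The second hypothesis
has been verified by contraction arguments, which need either a small Lipschitz
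constant or a sublinear output~\cite{FS15,JL1,JL2}. These arguments take no
advantage of the noise, and they do not reach the steep Hill functions and
relays that are common in models of regulation. It is natural to ask whether
noise can take the place of a bound on the gain. For positive feedback it can:
an order-preserving system whose laws converge synchronizes under mild
conditions~\cite{CS,FGS}. For negative feedback there is no invariant order to
work with.

We give an affirmative answer for systems in which white noise is added to the
input. The argument starts from the doubled system of~\cite{ESS}, in which two
copies $x,x'$ of the plant receive the same noise and the inputs
\[
u=-h(x'),\qquad u'=-h(x),
\]
with $h$ increasing. Add $h(x)+h(x')$ to both inputs, and subtract it from the
common noise. The states do not change, but the inputs become $h(x)$ and
$h(x')$. By Girsanov's theorem, the doubled \emph{negative} loop is therefore a
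pair of trajectories of the \emph{positive} loop under an equivalent measure.
The cost of this change of measure depends on the amplitude of $h$ and not on
its slope.

On a bounded time interval the cost is finite, and we obtain well-posedness
(Theorem~\ref{thm:wp}). A special case is that
\begin{equation}\label{eq:sde}
dX_t=\big(b^+(t,X)-b^-(t,X)\big)\,dt+dW_t
\end{equation}
has a unique strong solution, in any dimension, whenever $b^\pm$ are increasing
functionals of the past of $X$ with linear growth. Uniqueness holds path by
path. Bounded measurable drifts that depend only on the present state have
these properties by the theorems of Zvonkin, Veretennikov and
Davie~\cite{Zvonkin,Ver,Davie}. Tsirelson~\cite{Tsirelson} showed that a bounded
path-dependent drift may have no strong solution. Our theorem says that his
phenomenon cannot occur for drifts of bounded variation with respect to the
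order of paths. The closest results we know concern the Brownian sheet, with a
drift that is a function of the present value and is either
nondecreasing~\cite{NT} or a difference of nondecreasing functions~\cite{BM}.
The proof in~\cite{BM} uses averaging estimates along the sheet; we use no such
estimates. A class of delay equations with discontinuous drift is treated by
Malliavin calculus in~\cite{BHP}.

Over long times the cost grows at the rate $2a^2/\sigma^2$, where $|h|\le a$
and $\sigma$ is the noise intensity. Suppose that the plant is
finite-dimensional and has a tempered characteristic. If the positive loop
forgets its initial state at a greater rate, then the small-gain condition
holds and the negative loop has a globally attracting equilibrium
(Theorem~\ref{thm:sg}). This can be checked from the laws of single
trajectories. For example, if the open loop is Markov and mixes in total
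variation in time $\tau$, uniformly in the initial state, then
\[
a^2\tau/\sigma^2\le 1/6
\]
is enough, whatever the dimension and the slope of $h$
(Corollary~\ref{cor:mix}). Finally, the small-gain condition can fail at every
forgetting rate below $2a^2/\sigma^2$ (Theorem~\ref{thm:sharp}). The intuition
that an added signal lowers the effective gain of a nonlinearity is familiar
from the theory of dither~\cite{ZS}.

\section{RDS's with Noisy Inputs}

Our terminology follows~\cite{Arnold,FS12}. Vectors are ordered coordinatewise,
$|\cdot|$ is the Euclidean norm, and $\one=(1,\dots,1)$. ``Increasing'' is meant
in the weak sense.

\subsection{Shifts of the Noise}

Let $(\Omega^0,\F^0,\PP^0,\{\theta^0_t\}_{t\in\R})$ be a measure preserving
dynamical system. It represents any randomness other than the input noise, and
may be a singleton. Put
\[
\Omega=\Omega^0\times\{w\in C(\R;\R^d):w(0)=0\},
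\]
let $\PP$ be the product of $\PP^0$ and Wiener measure, and let
\[
\theta_t(\omega^0,w)=\big(\theta^0_t\omega^0,\;w(t+\cdot)-w(t)\big).
\]
Write $W_t(\omega)=w(t)$. For $t\ge0$, let $\F_t$ be generated by $\omega^0$ and
the $W_s$ with $s\le t$.

Fix a $d\times m$ matrix $S$. For $u\in L^2_{\rm loc}([0,\infty);\R^m)$ define
\[
\omega\oplus u:=\Big(\omega^0,\;w+\int_0^{\max(\cdot,0)}Su_s\,ds\Big).
\]
Thus $(\omega\oplus u)\oplus v=\omega\oplus(u+v)$. The basic case is $d=m$ and
$S=\sigma^{-1}I$, which describes a plant driven by $u+\sigma\dot W$. Inputs
given on $[0,T]$ are extended by zero. If $u$ is a stochastic process, then
$\omega\oplus u$ stands for $\omega\oplus u(\omega)$.

\begin{definition}[Causal Functionals]
A \emph{causal functional} is an $(\F_t)$-progressively measurable map
$H\colon[0,T]\times\Omega\to\R^m$. It is \emph{dominated} (by $\beta$) if
$|H_t(\omega)|\le\beta(t)$ everywhere, for a square integrable
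$\beta\colon[0,T]\to[0,\infty)$. It is \emph{increasing} if
$H_t(\omega\oplus u)\ge H_t(\omega)$ for all $t$, all $\omega$, and all
$u\ge0$.
\end{definition}

If $H$ and $u$ are causal and $u$ has square integrable paths, then
$(t,\omega)\mapsto H_t(\omega\oplus u)$ is causal. We denote it by
$H(\omega\oplus u)$.

The next lemma collects standard consequences of Girsanov's theorem
\cite[Sections 3.5 and 5.3]{KS}. The use of (2) to pass to the limit in a
measurable drift goes back at least to~\cite{GP}.

\begin{lemma}\label{lem:girsanov}
Let $u$ and $H$ be dominated causal functionals.
\begin{enumerate}
\item[(1)] If $\frac12\int_0^T|Su_t|^2dt\le J$ for a constant $J$, then, for
every event $E$ and every $p>1$,
\[
\PP(\omega\oplus u\in E)\le e^{(p-1)J}\,\PP(E)^{1-1/p}.
\]
\item[(2)] If causal functionals $u^k$ are dominated by a common function and
converge pointwise to $u$, then $H(\omega\oplus u^k)\to H(\omega\oplus u)$ in
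$L^1(dt\otimes\PP)$.
\item[(3)] If $u=H(\omega\oplus u)$ almost everywhere for $dt\otimes\PP$, then
the law of $\omega\oplus u$ has the density
\[
\mathcal E(H):=\exp\Big(\int_0^TSH_t\cdot dW_t-\frac12\int_0^T|SH_t|^2dt\Big)
\]
with respect to $\PP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\QQ=\mathcal E(-u)\,\PP$. Under $\QQ$, the process $W'=W+\int_0^\cdot Su$ is
a Brownian motion, and $\omega\oplus u$ has law $\PP$. Moreover,
\[
\Lambda:=\frac{d\PP}{d\QQ}
=\exp\Big(\int_0^TSu_t\cdot dW'_t-\frac12\int_0^T|Su_t|^2dt\Big),
\qquad \E_\QQ\Lambda^p\le e^{p(p-1)J}.
\]
H\"older's inequality gives (1). In case (3) we have
$\Lambda=\mathcal E(H)(\omega\oplus u)$ almost surely, which is the assertion.

For (2), choose a $J$ that works for $u$ and all the $u^k$, and fix $t$. Bounded
measurable functions $\Phi$ that are continuous in $w$ are dense in $L^2(\PP)$.
For these, $\Phi(\omega\oplus u^k)\to\Phi(\omega\oplus u)$ pointwise. By the
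Cauchy--Schwarz inequality,
\[
\E\,|(H_t-\Phi)(\omega\oplus v)|\le e^{J}\|H_t-\Phi\|_{L^2(\PP)}
\qquad\text{for }v=u\text{ and }v=u^k .
\]
So $H_t(\omega\oplus u^k)\to H_t(\omega\oplus u)$ in $L^1(\PP)$. Now integrate
in $t$, using dominated convergence.
\end{proof}

\subsection{Systems and Characteristics}

\begin{definition}[Noisy Inputs]
Let $\varphi\colon[0,\infty)\times\Omega\times\R^n\to\R^n$ be a measurable
cocycle over $\theta$, continuous in $(t,x)$, such that $\varphi(t,\omega,x)$
depends on $\omega$ only through $\omega^0$ and $w|_{[0,t]}$. The associated
\emph{RDS with noisy inputs} is
\[
\varphi(t,\omega,x,u):=\varphi(t,\omega\oplus u,x).
\]
It is \emph{monotone} if $\varphi(t,\omega,x,u)\le\varphi(t,\omega,y,v)$ whenever
$x\le y$ and $u\le v$.
\end{definition}

This is an RDSI in the sense of~\cite{FS12}. In particular,
\begin{equation}\label{eq:cocycle}
\varphi(t+s,\omega,x,u)
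=\varphi\big(t,\theta_s\omega,\varphi(s,\omega,x,u),u_{s+\cdot}\big).
\end{equation}
Typical examples come from equations
\[
dx=\big(F(\theta^0_t\omega^0,x)+Gu\big)\,dt+\Sigma\,dW,\qquad G=\Sigma S,
\]
with $F$ Lipschitz in $x$. They are monotone when $F$ is cooperative and $G$ has
nonnegative entries. The matrix $\Sigma$ may be degenerate, since noise is needed
only where the input enters.

A function $R$ on $\Omega$ is \emph{tempered} if, almost surely,
$\sup_{s\in\R}e^{-\varepsilon|s|}|R(\theta_s\omega)|<\infty$ for every
$\varepsilon>0$. A random variable $u$ defines the $\theta$-stationary input
$\bar u_t(\omega)=u(\theta_t\omega)$. We need the following notion
of~\cite{FS12} only for bounded inputs.

\begin{definition}[Tempered Characteristic]\label{def:char}
The system has a \emph{tempered characteristic} $\K$ if, for each bounded random
variable $u$ in $\R^m$, there is a tempered random variable $\K(u)$ with the
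following property. For every tempered random variable $x$ in $\R^n$, there are
$t_0\ge0$ and a tempered $R$ such that, on a $\theta$-invariant set of full
measure,
\[
\varphi\big(t,\theta_{-t}\omega,x(\theta_{-t}\omega),\bar u(\theta_{-t}\omega)\big)
\longrightarrow\K(u)(\omega)\quad\text{as }t\to\infty,
\]
and the left side has norm at most $R(\omega)$ for $t\ge t_0$.
\end{definition}

Passing to the limit in (\ref{eq:cocycle}) shows that $\K(u)$ is an equilibrium
for $\bar u$:
\begin{equation}\label{eq:equil}
\K(u)(\theta_t\omega)=\varphi\big(t,\omega,\K(u)(\omega),\bar u(\omega)\big),
\qquad t\ge0,
\end{equation}
on an invariant set of full measure. If $u\le v$ almost surely, then, by Fubini's
theorem, $u(\theta_s\omega)\le v(\theta_s\omega)$ for almost every $s$, almost
surely. So the characteristic of a monotone system is a well-defined increasing
map on classes of random variables modulo null sets.

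\begin{example}[Linear Example]\label{ex:linear}
Let $M$ be a Hurwitz matrix with nonnegative off-diagonal entries, and let $G$
have nonnegative entries. Then
\[
dx=(Mx+Gu)\,dt+\sigma G\,dW
\]
defines a monotone RDS with noisy inputs, with $S=\sigma^{-1}I$. Its
characteristic is
\[
\K(u)(\omega)=Z(\omega)+\int_{-\infty}^0e^{-sM}G\,u(\theta_s\omega)\,ds ,
\]
where the tempered variable $Z$ generates the stationary Ornstein--Uhlenbeck
solution with zero input. Indeed, the pullback trajectory differs from $\K(u)$ by
$e^{tM}(x-\K(u))(\theta_{-t}\omega)$. This tends to zero, and its supremum over
$t\ge0$ is tempered.
\end{example}

\section{Feedback Interconnections}

Once the initial state is fixed, closing a loop around a system with noisy
inputs means solving an equation of the form $u=H(\omega\oplus u)$. In this
section we study that equation without reference to a state space. For a given
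$\omega$, a \emph{solution} is any $u\in L^2([0,T];\R^m)$ that satisfies it for
almost every $t$. As in the definition of well-posedness in~\cite{FS12},
solutions are not required to be adapted.

\subsection{From Negative to Positive Feedback}

Let $\underline A\le\overline A$ and $\underline B\le\overline B$ be increasing
causal functionals, all dominated by $\beta$. Put $r^0=2\beta\one$ and
$l^0=-2\beta\one$, and define
\begin{equation}\label{eq:bracket}
\begin{aligned}
r^{k+1}&=\overline A(\omega\oplus r^k)-\underline B(\omega\oplus l^k),\\
l^{k+1}&=\underline A(\omega\oplus l^k)-\overline B(\omega\oplus r^k).
\end{aligned}
\end{equation}
By induction, $l^k\le l^{k+1}\le r^{k+1}\le r^k$ everywhere. The pointwise limits
$l\le r$ are dominated causal functionals. We call $(l,r)$ the \emph{bracket} of
the four given functionals.

\begin{lemma}[Reversal of the Feedback]\label{lem:reverse}
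Let
\[
g:=-\overline B(\omega\oplus r)-\underline B(\omega\oplus l),
\qquad \omega':=\omega\oplus g .
\]
For almost every $\omega$, the functions $v=(r-g)(\omega)$ and
$v=(l-g)(\omega)$ are solutions of
\[
v=(\overline A+\overline B)(\omega'\oplus v)
\qquad\text{and}\qquad
v=(\underline A+\underline B)(\omega'\oplus v),
\]
respectively.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:girsanov}(2) we may let $k\to\infty$ in (\ref{eq:bracket}).
Thus, almost everywhere for $dt\otimes\PP$,
\begin{equation}\label{eq:limit}
r=\overline A(\omega\oplus r)-\underline B(\omega\oplus l),\qquad
l=\underline A(\omega\oplus l)-\overline B(\omega\oplus r).
\end{equation}
Subtracting $g$ gives
\[
r-g=(\overline A+\overline B)(\omega\oplus r),\qquad
l-g=(\underline A+\underline B)(\omega\oplus l).
\]
Finally, $\omega\oplus r=\omega'\oplus(r-g)(\omega)$, and likewise for $l$.
\end{proof}

What matters is that the same shift $g$ works for both equations.

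\subsection{Well-Posedness}

\begin{theorem}[Well-Posedness]\label{thm:wp}
Let $A$ and $B$ be increasing causal functionals such that
\[
|A_t(\omega)|+|B_t(\omega)|\le\beta(t)\Big(1+\sup_{0\le s\le t}|w(s)|\Big)
\]
for a square integrable $\beta\colon[0,T]\to[0,\infty)$. Then, for almost every
$\omega$, the equation
\begin{equation}\label{eq:loop}
u=(A-B)(\omega\oplus u)
\end{equation}
has exactly one solution, and the iterates $u^{k+1}=(A-B)(\omega\oplus u^k)$
converge to it in $L^2([0,T];\R^m)$ from every starting point $u^0$ in that
space. The solution is given by a causal functional.
\end{theorem}

\begin{proof}
Suppose first that $A$ and $B$ are dominated. Let $(l,r)$ be the bracket with
$\underline A=\overline A=A$ and $\underline B=\overline B=B$. For every $\omega$
and every $u^0$, induction gives
\[
l^k(\omega)\le u^{k+1}\le r^k(\omega),\qquad k\ge0 .
\]
So on the event $\{\int_0^T|r-l|\,dt=0\}$ all sequences of iterates converge to
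$r$, almost everywhere and in $L^2$, and there is at most one solution. By
(\ref{eq:limit}), $r$ is a solution for almost every $\omega$ in this event. It
remains to show that the event has probability one.

\emph{Step 1: $B=0$.} Here we use the classical combination of comparison and
uniqueness in law; see, for instance,~\cite{NT}. By (\ref{eq:limit}), both $l$
and $r$ are causal solutions of $u=A(\omega\oplus u)$. By
Lemma~\ref{lem:girsanov}(3), $\omega\oplus l$ and $\omega\oplus r$ have the same
law. Hence
\[
\E\int_0^Tr_t\,dt=\E\int_0^TA_t(\omega\oplus r)\,dt
=\E\int_0^TA_t(\omega\oplus l)\,dt=\E\int_0^Tl_t\,dt .
\]
Since $l\le r$, they are equal almost everywhere.

\emph{Step 2: dominated $A$ and $B$.} Apply Step 1 to $A+B$. It gives an event
$\Omega_1$ of probability one such that $v=(A+B)(\omega'\oplus v)$ has at most
one solution for each $\omega'\in\Omega_1$. Take $g$ from
Lemma~\ref{lem:reverse}. By Lemma~\ref{lem:girsanov}(1),
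$\omega\oplus g\in\Omega_1$ almost surely. Both $r-g$ and $l-g$ are solutions at
this point, so $r=l$ almost everywhere.

\emph{Step 3: linear growth.} For an integer $j$, truncate each coordinate of
$A_t$ and $B_t$ to $[-j\beta(t),j\beta(t)]$. The truncated functionals are
increasing and dominated. Fix an $\omega$ at which the conclusion holds for all
the truncations, and fix $u^0$. For the iterates of the original equation put
\[
z_k(t)=1+\sup_{0\le s\le t}\Big|w(s)+\int_0^sSu^k\Big|,
\qquad c=\max\Big\{z_0(T),\,1+\sup_{[0,T]}|w|\Big\}.
\]
Then $z_{k+1}(t)\le c+\|S\|\int_0^t\beta z_k$. By induction,
\[
z_k(t)\le c\exp\Big(\|S\|\int_0^t\beta\Big),\qquad k\ge0 .
\]
So for all large $j$ the truncation is inactive along the whole sequence, and the
iterates converge to the solution of the $j$th truncated equation. The limit
obeys the same bound, and therefore solves (\ref{eq:loop}). Two starting points
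give the same limit, because a single large $j$ serves for both. In particular,
the solution is unique. The iterates from $u^0=0$ are causal and converge almost
everywhere, so their limit has a causal version.
\end{proof}

\begin{corollary}\label{cor:sde}
Let $b^\pm\colon[0,T]\times C([0,T];\R^d)\to\R^d$ be progressively measurable,
with $|b^\pm(t,z)|\le\beta(t)(1+\sup_{s\le t}|z(s)|)$ for a square integrable
$\beta$. Suppose that
\[
b^\pm(t,z+\eta)\ge b^\pm(t,z)
\]
for every increasing path $\eta$ with $\eta(0)=0$. Then, for each initial value
and almost every Brownian path, Equation \emph{(\ref{eq:sde})} has exactly one
continuous solution. This solution is adapted to the Brownian filtration.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:wp} with $S=I$, $A_t=b^+(t,x+w)$ and $B_t=b^-(t,x+w)$,
where $x$ is the initial value. The drift of any continuous solution is square
integrable and solves (\ref{eq:loop}).
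\end{proof}

\begin{example}[Admissible Drifts]
Let each coordinate of $Y_t$ be an increasing functional of the past of $X$.
Delayed values, averages against finite positive measures, running maxima and
minima, and the time spent above a level are all allowed. The corollary applies to
$b(t,Y_t)$ whenever $b$ is a difference of bounded Borel functions increasing in
the second variable. For scalar $Y_t$ and autonomous $b$, this means every
function of bounded variation.

With $Y_t=y+\int_0^tX_s\,ds$ we obtain the kinetic equation
$\ddot Y=b(t,Y)+\dot W$ with a discontinuous force. For comparison, the H\"older
theory of this equation requires an exponent greater than $2/3$ in
$Y$~\cite{CdR}. Drifts that are Lipschitz in the supremum norm, with
$b(\cdot,0)$ square integrable, are covered too: take for $b^-$ a large multiple
of $\one\sum_iz_i(t)$.
\end{example}

The following variant of Tsirelson's construction~\cite{Tsirelson} shows that
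neither the integrability of $\beta$ nor the bound on the variation can be
relaxed to a neighboring exponent.

\begin{example}[Loss of Uniqueness]
Let $d=m=S=T=1$. For $k\ge0$, let $I_k=(2^{-k-1},2^{-k}]$, let $\ell_k$ be its
length, and let $N_k$ be the increment of $w$ over it. Put
\[
a_k=2^{-k^{3/2}},\qquad \delta_k=2a_k\ell_k,\qquad s(y)=(-1)^{\lfloor y\rfloor},
\]
and define
\[
f_k(y)=a_k\,s(y/\delta_{k+1})\,1_{\{|y|\le(k+1)\sqrt{\ell_{k+1}}\}},
\qquad H_t=f_k(N_{k+1})\ \text{ for }t\in I_k .
\]
The total variation $V_k$ of $f_k$ is at most $2^{k/2+O(\sqrt k)}$. By Jordan
decomposition, $H$ is a difference of increasing functionals bounded by $V_k$ on
$I_k$. This bound lies in $L^q(0,1)$ for every $q<2$. Also, for each $p>1$, the
$p$th power of the $p$-variation of $f_k$ is at most $(2a_k)^{p-1}V_k$, which is
bounded in $k$.

Almost surely there is a $k_0$ with $|N_k|+a_k\ell_k\le k\sqrt{\ell_k}$ for all
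$k\ge k_0$. Look for a solution of $u=H(\omega\oplus u)$ that equals
$a_k\epsilon_k$ on $I_k$ for $k\ge k_0$, with $\epsilon_k=\pm1$. The equation
becomes
\[
\epsilon_k=s\Big(\frac{N_{k+1}}{\delta_{k+1}}+\frac{\epsilon_{k+1}}2\Big)
=\epsilon_{k+1}\,s\Big(\frac{N_{k+1}}{\delta_{k+1}}+\frac12\Big).
\]
Each choice of $\epsilon_{k_0}$ determines such a solution on $(0,2^{-k_0}]$,
which extends to $(0,1]$ one interval at a time. So there are at least two
solutions for almost every path.
\end{example}

\section{Small-Gain Theorem}

\subsection{The Closed Loop and the Positive Loop}

Let $\varphi$ be a monotone RDS with noisy inputs on $\R^n$. Let
\[
h_+,h_-\colon\Omega^0\times\R^n\to\R^m
\]
be bounded, measurable, and increasing in the state. We call them
\emph{monotone outputs}, and regard them as functions on $\Omega\times\R^n$. They
need not be continuous.

A \emph{closed-loop trajectory over $\omega$} is a path
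$x_t=\varphi(t,\omega,x_0,u)$ such that
\[
u_t=h_+(\theta_t\omega,x_t)-h_-(\theta_t\omega,x_t)\quad\text{for almost every }t.
\]
Pure negative feedback is the case in which $h_+$ does not depend on the state.
The \emph{positive loop} is obtained by using $h_++h_-$ instead. For each
$x\in\R^n$, the functionals
\[
A^x_t(\omega)=h_+(\theta_t\omega,\varphi(t,\omega,x)),\qquad
B^x_t(\omega)=h_-(\theta_t\omega,\varphi(t,\omega,x))
\]
are bounded, causal and increasing. By Theorem~\ref{thm:wp}, each of the two loops
almost surely has a unique trajectory from $x$. Denote that of the positive loop
by $\psi(t,\omega,x)$. If $x\le y$, then $\psi(t,\omega,x)\le\psi(t,\omega,y)$
almost surely, since the iterates from $u^0=0$ are ordered.

Put $\rho(x)=\sum_i\arctan x_i$. For $\varepsilon>0$ and positive integers $N$,
define
\[
D^\varepsilon_N(\omega)=\rho\big(\psi(N,\omega,e^{\varepsilon N}\one)\big)
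-\rho\big(\psi(N,\omega,-e^{\varepsilon N}\one)\big)\ge0 .
\]

\begin{definition}[Forgetting Rate]
The positive loop \emph{forgets at rate $\gamma$} if, for all $\gamma'<\gamma$
and $\delta>0$, there is an $\varepsilon>0$ such that
$\PP(D^\varepsilon_N>\delta)=O(e^{-\gamma'N})$. It \emph{forgets in the mean at
rate $\gamma$} if, for all $\gamma'<\gamma$, there is an $\varepsilon>0$ such
that $\E D^\varepsilon_N=O(e^{-\gamma'N})$.
\end{definition}

The second property implies the first. It is a statement about the difference of
two expectations, so it depends only on the laws of single trajectories.

We abbreviate $h_\pm(\cdot,\K(u)(\cdot))$ to $h_\pm(\K u)$. The \emph{input to
output characteristic} is $\K^Y(u)=h_+(\K u)-h_-(\K u)$.

\begin{theorem}[Small-Gain Theorem]\label{thm:sg}
Consider a monotone RDS with noisy inputs on $\R^n$, with a tempered
characteristic and bounded monotone outputs $h_\pm$. Suppose that the positive
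loop forgets at a rate
\begin{equation}\label{eq:snr}
\gamma>\kappa:=2\sup|Sh_-|^2 .
\end{equation}
\begin{enumerate}
\item[(1)] $\K^Y$ has a unique fixed point $u_*$, up to null sets. The only
solution of
\begin{equation}\label{eq:two}
u=h_+(\K u)-h_-(\K v),\qquad v=h_+(\K v)-h_-(\K u)
\end{equation}
in bounded random variables is $u=v=u_*$. In particular, for pure negative
feedback, $\K^Y(\K^Y(u))=u$ implies $u=u_*$.

\item[(2)] The variable $\xi=\K(u_*)$ is an equilibrium of the closed loop, and it
attracts globally in the pullback sense. That is, for each tempered $x$, almost
surely,
\[
\sup_y|y-\xi(\omega)|\longrightarrow0\quad\text{as }t\to\infty,
\]
where $y$ ranges over the endpoints of all closed-loop trajectories of length $t$
over $\theta_{-t}\omega$ that start at $x(\theta_{-t}\omega)$.

\item[(3)] Suppose that the positive loop forgets in the mean at rate $\gamma$,
and let $0<\lambda<\gamma-\kappa$. Then the supremum in \emph{(2)} is almost
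surely $O(e^{-\lambda t})$. Moreover, almost surely, every closed-loop trajectory
over $\omega$ satisfies $|x_N-\xi(\theta_N\omega)|=O(e^{-\lambda N})$ along the
integers.
\end{enumerate}
\end{theorem}

The last assertion in (1) is the small-gain condition of~\cite{FS12}. For
$S=\sigma^{-1}I$ and $\sup|h_-|=a$, we have $\kappa=2a^2/\sigma^2$.

For the proof, call a pair $x_t=\varphi(t,\omega,x_0,u)$,
$x'_t=\varphi(t,\omega,x'_0,u')$ a \emph{doubled trajectory over $\omega$} if
\[
u_t=h_+(\theta_t\omega,x_t)-h_-(\theta_t\omega,x'_t),\qquad
u'_t=h_+(\theta_t\omega,x'_t)-h_-(\theta_t\omega,x_t)
\]
for almost every $t$. A closed-loop trajectory paired with itself is an example.

\begin{lemma}\label{lem:transfer}
Given $\varepsilon$ and $N$, there are random vectors $L_N\le U_N$ with the
following properties.
\begin{enumerate}
\item[(1)] For every $\omega$, each doubled trajectory over $\omega$ with
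$|x_0|,|x'_0|\le e^{\varepsilon N}$ satisfies
$L_N(\omega)\le x_N,x'_N\le U_N(\omega)$.
\item[(2)] The width $\Gamma_N=\rho(U_N)-\rho(L_N)$ satisfies
\[
\PP(\Gamma_N>\delta)\le e^{(p-1)\kappa N}\,\PP(D^\varepsilon_N>\delta)^{1-1/p}
\qquad(\delta>0,\ p>1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=e^{\varepsilon N}\one$. On $[0,N]$, form the bracket $(l,r)$ of
\[
\underline A=A^{-z},\quad\overline A=A^{z},\quad
\underline B=B^{-z},\quad\overline B=B^{z},
\]
taking for $\beta$ a constant that bounds $|h_\pm|$. Set
\[
L_N=\varphi(N,\omega,-z,l),\qquad U_N=\varphi(N,\omega,z,r).
\]

(1) The inputs $u,u'$ lie between $l^0$ and $r^0$. If they lie between $l^k$ and
$r^k$ almost everywhere, then monotonicity gives
\[
\varphi(t,\omega,-z,l^k)\le x_t,x'_t\le\varphi(t,\omega,z,r^k).
\]
By (\ref{eq:bracket}) they then lie between $l^{k+1}$ and $r^{k+1}$. Hence
$l\le u,u'\le r$ almost everywhere, and (1) follows from monotonicity.

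(2) Take $g$ and $\omega'$ from Lemma~\ref{lem:reverse}. Then
$|Sg|\le2\sup|Sh_-|$, so $\frac12\int_0^N|Sg|^2\le\kappa N$. By
Lemma~\ref{lem:girsanov}(1), almost surely $\omega'$ is a point at which the
positive loop has unique trajectories from $z$ and from $-z$.
Lemma~\ref{lem:reverse} identifies their inputs as $r-g$ and $l-g$. Therefore
\[
U_N(\omega)=\psi(N,\omega',z),\qquad L_N(\omega)=\psi(N,\omega',-z),
\]
and $\Gamma_N(\omega)=D^\varepsilon_N(\omega\oplus g)$ almost surely. Now apply
Lemma~\ref{lem:girsanov}(1) once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sg}]
Fix $\gamma'\in(\kappa,\gamma)$ and $p>1$ with $p\kappa<\gamma'$. Given
$\delta>0$, take $\varepsilon$ from the definition of the forgetting rate.
Lemma~\ref{lem:transfer} gives
\[
\PP(\Gamma_N>\delta)=O\big(e^{-(p-1)(\gamma'/p-\kappa)N}\big),
\]
which is summable. Since $\theta$ preserves $\PP$, the Borel--Cantelli lemma shows
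that, almost surely,
\begin{equation}\label{eq:bc}
\Gamma_N(\theta_{-N}\omega)\le\delta\quad\text{and}\quad
\Gamma_N(\omega)\le\delta\qquad\text{for all large }N .
\end{equation}
We use this for a sequence of values of $\delta$ tending to zero. Note that
$\Gamma_N$ is the diameter of the order interval $[L_N,U_N]$ in the metric
\[
\varrho(x,y)=\sum_i|\arctan x_i-\arctan y_i| .
\]

(1) Let $c=\sup(|h_+|+|h_-|)$. Order pairs of random variables with values in
$[-c,c]^m$, modulo null sets, by declaring $(u,v)\preceq(u',v')$ if $u\le u'$ and
$v\ge v'$. Essential suprema and infima make this a complete lattice. The right
sides of (\ref{eq:two}) define an order-preserving map of the lattice into
itself. Every such map has a fixed point~\cite{Tarski}, so (\ref{eq:two}) has a
solution.

Let $(u,v)$ and $(u',v')$ be any two solutions. By (\ref{eq:equil}) and Fubini's
theorem, almost surely, for every $N$,
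\[
t\longmapsto\big(\K(u)(\theta_{t-N}\omega),\,\K(v)(\theta_{t-N}\omega)\big)
\]
is a doubled trajectory over $\theta_{-N}\omega$. By temperedness, its initial
states have norm at most $e^{\varepsilon N}$ for large $N$. The same is true for
$(u',v')$. By Lemma~\ref{lem:transfer}(1) and (\ref{eq:bc}), the values at $\omega$
of $\K(u)$, $\K(v)$, $\K(u')$ and $\K(v')$ are within $\varrho$-distance $\delta$ of
each other. Since $\delta$ is arbitrary, they coincide. Now (\ref{eq:two}) gives
$u=v=u'=v'$. This proves (1).

(2) By (\ref{eq:equil}), $t\mapsto\xi(\theta_t\omega)$ is a closed-loop trajectory,
so $\xi$ is an equilibrium. Apply Definition~\ref{def:char} to $x$ and the constant
inputs $\pm c\one$, with common $t_0$ and $R$. Consider a closed-loop trajectory
that starts at time $-t$ from $x(\theta_{-t}\omega)$, and let
$N=\lfloor t-t_0\rfloor$. At time $-N$ it lies between the two open-loop
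trajectories with inputs $\pm c\one$. Its norm at that time is therefore at most
$2R(\theta_{-N}\omega)$, which is less than $e^{\varepsilon N}$ for large $t$. By
(\ref{eq:cocycle}), its last $N$ units of time form a closed-loop trajectory over
$\theta_{-N}\omega$. So for large $t$, uniformly in the choice of trajectory, its
endpoint satisfies
\[
\varrho(y,\xi(\omega))\le\Gamma_N(\theta_{-N}\omega)\le\delta .
\]
This proves (2).

(3) Choose $\lambda'>\lambda$, $\gamma'<\gamma$ and $p>1$ with
$p\kappa<\gamma'-\lambda'$. By Markov's inequality,
$\PP(D^\varepsilon_N>e^{-\lambda'N})=O(e^{-(\gamma'-\lambda')N})$ for some
$\varepsilon>0$. The argument above gives (\ref{eq:bc}) with $e^{-\lambda'N}$ in
place of $\delta$. This proves both estimates in the metric $\varrho$, with exponent
$\lambda'$. To return to the Euclidean norm, use
\[
\min\{1,|y_i-\xi_i|\}\le\big(1+(1+|\xi_i|)^2\big)\,|\arctan y_i-\arctan\xi_i|
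\]
and the temperedness of $\xi$.
\end{proof}

\begin{remark}
Suppose that the positive loop is a uniform contraction, so that
$|\psi(t,\omega,x)-\psi(t,\omega,y)|\le Ce^{-\alpha t}|x-y|$ with $\alpha>0$. Taking
$\varepsilon<\alpha$, we see that it forgets at every rate. Then (1) and (2) hold
at all amplitudes. This happens in Example~\ref{ex:linear} when the outputs have a
small Lipschitz constant. Thus, for bounded feedback through noisy inputs, the
theorem also covers the contraction regime studied in~\cite{JL1}.
\end{remark}

\subsection{An Open-Loop Criterion}

Suppose now that $\Omega^0$ is a singleton. Other sources of white noise may still
be present, as coordinates of $W$ that no input reaches. Let $P_t(x,\cdot)$ be the
law of $\varphi(t,\cdot,x)$, the open loop with zero input. For a measurable
$V\ge1$ and a signed measure $\mu$, put $\|\mu\|_V=\int V\,d|\mu|$. The next proof
uses the usual contraction argument in this norm~\cite{HM}.

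\begin{proposition}\label{prop:open}
Suppose that $V$ has at most polynomial growth and that, for some positive $\tau$,
$\alpha$, $C$ and all $x,y$,
\[
\|P_\tau(x,\cdot)-P_\tau(y,\cdot)\|_V\le\alpha\,(V(x)+V(y)),\qquad
P_\tau V^2\le C^2V^2 .
\]
Let $b=\sup|S(h_++h_-)|$. If
\[
\alpha_+:=\alpha+C\big(e^{b^2\tau}-1\big)^{1/2}<1,
\]
then the positive loop forgets in the mean at rate $\tau^{-1}\log(1/\alpha_+)$.
\end{proposition}

\begin{proof}
Let $P^+_t(x,\cdot)$ be the law of $\psi(t,\cdot,x)$. By
Lemma~\ref{lem:girsanov}(3),
\[
P^+_tf(x)=\E\big[f(\varphi(t,\cdot,x))\,\mathcal E^x_t\big],
\]
where $\mathcal E^x_t$ is the density $\mathcal E(A^x+B^x)$ on $[0,t]$. This
density is a multiplicative functional. The cocycle property and the independence
of Brownian increments therefore make $P^+$ a semigroup.

We have $\E(\mathcal E^x_\tau-1)^2\le e^{b^2\tau}-1$. By the Cauchy--Schwarz
inequality,
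\[
\|P^+_\tau(x,\cdot)-P_\tau(x,\cdot)\|_V\le CV(x)\big(e^{b^2\tau}-1\big)^{1/2},
\]
and so $\|P^+_\tau(x,\cdot)-P^+_\tau(y,\cdot)\|_V\le\alpha_+(V(x)+V(y))$. A signed
measure $\mu$ of total mass zero is a multiple of the difference of two mutually
singular probabilities. Integrating the last inequality against their product
gives $\|\mu P^+_\tau\|_V\le\alpha_+\|\mu\|_V$. Since $|P^+_s\rho|\le n\pi/2$ for
all $s$, it follows that
\[
\E D^\varepsilon_N\le\frac{n\pi}2\,\alpha_+^{\lfloor N/\tau\rfloor}
\big(V(e^{\varepsilon N}\one)+V(-e^{\varepsilon N}\one)\big).
\]
Now take $\varepsilon$ small.
\end{proof}

\begin{corollary}\label{cor:mix}
Consider a monotone RDS with noisy inputs on $\R^n$, with $\Omega^0$ a singleton
and with a tempered characteristic. Suppose that
\[
|P_\tau(x,E)-P_\tau(y,E)|\le1/4
\]
for all states $x,y$ and all Borel sets $E$. Then all three conclusions of
Theorem~\ref{thm:sg} hold, with some $\gamma>\kappa$, for every feedback $u=-h(x)$
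such that $h$ is bounded, Borel and increasing, and
\[
\tau\sup|Sh|^2\le1/6 .
\]
\end{corollary}

\begin{proof}
Take $V=1$, $C=1$ and $\alpha=1/4$. Then
\[
\alpha_+\le\tfrac14+(e^{1/6}-1)^{1/2}<0.68<e^{-1/3}\le e^{-\kappa\tau}.\qedhere
\]
\end{proof}

\begin{example}[Linear Example]
In Example~\ref{ex:linear}, assume that $(M,G)$ is controllable. Then there is an
$a_*>0$, depending only on $M$ and $G$, such that all three conclusions of
Theorem~\ref{thm:sg} hold for all monotone outputs with
\[
\sup(|h_+|+|h_-|)\le a_*\sigma .
\]
To see this, rescale the state so that $\sigma=1$, and let $V(x)=1+|x|$. The law
$P_\tau(x,\cdot)$ is Gaussian with mean $z=e^{\tau M}x$. Its covariance is bounded
and uniformly positive definite for $\tau\ge1$. Hence
\[
\|P_\tau(x,\cdot)-P_\tau(0,\cdot)\|_V\le c|z|,
\]
with $c$ independent of $\tau\ge1$. For $|z|\le1$ this follows by differentiating
the density, and for $|z|>1$ from the triangle inequality. So the hypotheses on
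$P_\tau$ in Proposition~\ref{prop:open} hold with $\alpha=1/4$ for some $\tau$ and
$C$. Then $\alpha_+<e^{-\kappa\tau}$ if $a_*$ is small.

A particular case is the Goodwin model with rates $\mu_i>0$,
\begin{align*}
dx_1&=\Big(-\mu_1x_1+\frac{v}{1+(x_n^+/y_0)^p}\Big)dt+\sigma\,dW,\\
\dot x_i&=x_{i-1}-\mu_ix_i,\qquad 2\le i\le n .
\end{align*}
A translation of the state removes the constant input $v/2$ and leaves a negative
feedback of amplitude at most $v/2$. So if $0<v\le2a_*\sigma$, there is an
exponentially attracting random equilibrium for every threshold $y_0>0$ and every
Hill exponent $p>0$, including the relay $p=\infty$. The positive loop is the same
chain with the repressor replaced by the matching activator.
\end{example}

\subsection{Optimality of the Constant}

\begin{theorem}\label{thm:sharp}
Let $a>0$ and $0<\gamma<2a^2$. There is a monotone RDS with noisy inputs on $\R$,
with $S=1$ and a tempered characteristic, which has the following properties for
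the outputs $h_+=0$ and $h_-=a\sgn$.
\begin{enumerate}
\item[(1)] The positive loop forgets in the mean at rate $\gamma$.
\item[(2)] $\K^Y$ has a point of period two which is not a fixed point.
\end{enumerate}
Thus Theorem~\ref{thm:sg}\emph{(1)} becomes false if the factor $2$ in
\emph{(\ref{eq:snr})} is replaced by any smaller number.
\end{theorem}

\begin{proof}
Let $\Omega^0$ be a singleton, and consider
\[
dx=(F(x)+u)\,dt+dW,\qquad F(x)=-\frac{\gamma}{2a}\,\sgn(x)\big(e^{2a|x|}-1\big).
\]
The system is monotone, and $F'\le-\gamma$. Two solutions with the same noise
satisfy
\begin{equation}\label{eq:contract}
|x_t-x'_t|\le e^{-\gamma t}|x_0-x'_0|+\int_0^te^{-\gamma(t-s)}|u_s-u'_s|\,ds .
\end{equation}
Let $Z(\theta_t\omega)$ be the stationary solution of $dZ=-\gamma Z\,dt+dW$. It
solves our equation with the stationary input $-\gamma Z-F(Z)$. This input is
tempered, because $Z(\theta_s\omega)=o(|s|)$. Comparing with $Z$ in
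(\ref{eq:contract}) gives a tempered bound for pullback trajectories with bounded
inputs. A second use of (\ref{eq:contract}) shows that they converge, to a limit
independent of the tempered initial state. So there is a tempered characteristic.

We need three further facts. First, by (\ref{eq:contract}), $\K$ is continuous
under bounded almost sure convergence. Second, if $u$ is bounded and
$\F_0$-measurable, then $\K(u)$ is $\F_0$-measurable, and $\K(u)(\theta_t\omega)$
is a stationary It\^o process with quadratic variation $t$. Such a process spends
no time at zero, so $\K(u)\ne0$ almost surely. Third, $\K(0)$ has a density
proportional to $\exp(2\int_0^xF)\le e^{-\gamma x^2}$.

Define
\[
f(x)=\frac{\sgn(x)}{2a}\big(1-e^{-2a|x|}\big).
\]
Then $f'=e^{-2a|x|}=1-2a|f|$ is Lipschitz, so It\^o's formula applies to $f$. A
direct computation gives
\begin{equation}\label{eq:eigen}
\tfrac12f''+(F+a\sgn)f'=-\gamma f\qquad(x\ne0).
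\end{equation}

(1) Take $\varepsilon=\gamma$, and let $\psi^\pm=\psi(N,\cdot,\pm e^{\gamma N})$.
By (\ref{eq:eigen}),
\[
\E[f(\psi^+)-f(\psi^-)]\le e^{-\gamma N}/a .
\]
Let $\eta>0$. On $[-\eta N,\eta N]$ we have $\arctan'\le e^{2a\eta N}f'$. Hence
\[
\E D^\varepsilon_N\le a^{-1}e^{(2a\eta-\gamma)N}
+\pi\,\PP\big(\max|\psi^\pm|>\eta N\big).
\]
By (\ref{eq:contract}),
$|\psi^\pm|\le|\K(0)(\theta_N\omega)|+|\K(0)(\omega)|+1+a/\gamma$. So the last
probability decays faster than any exponential. Since $\eta$ is arbitrary, (1)
follows.

(2) Put $r_0=a$ and $l_0=-a$, and define
\[
r_{k+1}=\K^Y(l_k),\qquad l_{k+1}=\K^Y(r_k).
\]
These variables are $\F_0$-measurable, and $l_k\le l_{k+1}\le r_{k+1}\le r_k$. By
the first two facts above, their limits satisfy $r=\K^Y(l)$ and $l=\K^Y(r)$. We
claim that
\begin{equation}\label{eq:claim}
\PP(r_k-l_k=2a)\ge\frac{2a^2-\gamma}{4a^2}\qquad\text{for all }k .
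\end{equation}
The events decrease with $k$, so this implies $\PP(r\ne l)>0$, as required.

The claim is clear for $k=0$. Assume it for some $k$, and put
\[
U_t=\K(r_k)(\theta_t\omega),\qquad L_t=\K(l_k)(\theta_t\omega),\qquad
\Delta=f(U)-f(L)\in[0,1/a].
\]
We have $\PP(\Delta_0>0)>0$. Otherwise $U$ and $L$ would coincide, and so would
their inputs. Define
\[
g=-a(\sgn U+\sgn L),\qquad q=\frac{f'(U)-f'(L)}{\Delta},
\]
with $q=g$ where $\Delta=0$. Since $r_k\ge r_{k+1}$, the input of $U$ is at least
$-a\sgn L=a\sgn U+g$. Likewise, the input of $L$ is at most $a\sgn L+g$. As $f'>0$,
It\^o's formula and (\ref{eq:eigen}) give
\[
d\Delta=(-\gamma+gq)\,\Delta\,dt+q\,\Delta\,dW+\zeta\,dt,\qquad\zeta\ge0 .
\]
The identity $f'=1-2a|f|$ shows that $|q|\le2a$, and that $q=g=\pm2a$ when $U$ and
$L$ have the same sign. When $L<0<U$, we have $g=0$. Thus, for almost every $t$,
\[
gq-\tfrac12q^2\ge2a^2-4a^2\,1_{\{L<0<U\}} .
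\]
By variation of constants,
\[
\frac1a\ge\Delta_t\ge\Delta_0\exp\Big((2a^2-\gamma)t
-4a^2\int_0^t1_{\{L_s<0<U_s\}}\,ds+\int_0^tq\,dW\Big).
\]
The stochastic integral is $o(t)$ almost surely, and the Wiener shift is ergodic.
Letting $t\to\infty$ on $\{\Delta_0>0\}$, we obtain
\[
4a^2\,\PP(L_0<0<U_0)\ge2a^2-\gamma .
\]
On $\{L_0<0<U_0\}$ we have $r_{k+1}=a$ and $l_{k+1}=-a$. This proves
(\ref{eq:claim}) for $k+1$.
\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:sharp} concerns the small-gain condition. The closed loop in that
example still converges, and we do not know the best constant for conclusion (2)
of Theorem~\ref{thm:sg} alone. For discontinuous outputs, the null set on which
well-posedness fails may depend on the initial state, and we do not claim that the
closed loop is a continuous cocycle. This is why Theorem~\ref{thm:sg} is stated for
all closed-loop trajectories. Finally, the method needs noise in every feedback
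channel. It gives no information on loops whose randomness enters only through
$\Omega^0$.

\end{document}
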